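# Multiobjective Query Optimization with Limited Parallelism

Claude

*Autonomous unpublished manuscript*

## Abstract

Papadimitriou and Yannakakis showed how to approximate the cost-delay Pareto curve of a distributed query tree, provided that a site can run any number of operations at once. We give a polynomial-time approximation scheme that does not need this proviso. In our model each operation occupies one processor without interruption, and each type of site has its own number of processors. Sites of every type are in unlimited supply, and shipping a result between sites has an arbitrary cost and delay. For every fixed $\epsilon>0$ we compute a set of plans that matches every plan with no increase in cost and at most a factor $1+\epsilon$ in delay, respecting all processor limits exactly. A special case is an approximation scheme for scheduling trees with arbitrary communication delays on unboundedly many processors, for which the best ratio previously known to us is 2.

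## 1 Introduction

Distributing a computation gains parallelism and pays for it in communication. Two subqueries kept at one site compete for its processors. Sent to different sites they run side by side, but their results must then travel. Settling this conflict is a central task of a parallel query optimizer [CHM].

In the Mariposa system [SAP+] the task also has an economic side, since sites bid for operations. Papadimitriou and Yannakakis [PY01] proposed that the optimizer show the user the whole trade-off between cost and delay, and they approximated it arbitrarily well for any given query tree. Their algorithm accounts for communication, but it assumes unlimited parallelism inside each site. Sibling subqueries then never interfere, so the optimizer never has to weigh parallelism against communication.

We show that the trade-off remains approximable when it does have to. We consider a market that offers various types of sites, each with a given number of processors, and any number of sites of each type. A plan chooses a bid for each operation, groups the operations onto sites, and schedules each site. Our main result (Theorem 4) is a polynomial-time approximation scheme for the Pareto curve of a query tree in this model. The shape of the tree, the number of types, and the numbers of processors are all part of the input.

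To our knowledge this is new even without costs and with a single type of one-processor site. That case is the classical problem of scheduling a tree with communication delays on unboundedly many processors, which is NP-hard [Chr]. A ratio of 2 follows from the algorithms for general task graphs with recomputation [PY90, PLW], because recomputation is useless when each result has one consumer. We obtain ratio $1+\epsilon$ in time $f(\epsilon)N^{O(1)}$, where $N$ is the input size, even if sending and receiving occupy the processors (Corollary 8). The closest approximation scheme we know is for fork-join graphs on a given number of processors [JSW]. Verriet [Ver] gives constant factors for trees of height two in the LogP model. Rajaraman, Stalfa and Yang [RSY] consider multiprocessor sites with delays, for unit jobs on general graphs.

Three features of our theorem cannot simply be improved.

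- **It concerns trees.** For general acyclic graphs a ratio below 2 is NP-hard, already at one site [JO].
- **The supply of sites is unlimited.** With just two one-processor sites of different types the problem contains the two-machine job shop. This has no approximation scheme unless NP has quasi-polynomial algorithms [MS].
- **The time is not polynomial in $1/\epsilon$.** One site with two processors already gives a strongly NP-hard problem [DLY].

The proof has three parts. First, we show that the work of a site is described well enough by two additive statistics for each of a few time intervals (Theorem 2). Second, a path of the tree may cross very many sites, and their timing errors add up. A heavy-path argument shows that $O(\log\log n)$ intervals per site nevertheless suffice, where $n$ is the number of operations (Lemma 5). Third, one of the two statistics is a count that we must keep exactly, which would give $n^{O(\log\log n)}$ states. We prove that a site can bring its processors into use gradually, postponing only operations with small subtrees (Theorem 3). All the counts together then take $O(\log n)$ bits.

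We borrow several standard tools: highest-level-first scheduling [Hu, Kau], geometric division and stretching of time [ABC+], choosing a scale by averaging [SW], heavy paths [ST], and rounding states along a shallow decomposition [Lam].

Section 2 defines the problem. Section 3 proves the two theorems about a single site, and Section 4 gives the algorithm.

## 2 Background

### 2.1 Query Plans

We are given a query tree with $n\ge2$ nodes and a set of site *types*. A site of type $s$ has $m_s$ identical processors, and we may assume $m_s\le n$. Each node has a list of *bids*. A bid names a type, a nonnegative cost, and a positive duration.

For each edge and each pair of bids for its endpoints, we are given a nonnegative shipping cost and shipping delay. These are incurred if the endpoints are placed on different sites. Nothing is incurred if they share a site, which requires that the two bids name the same type. The input may forbid either placement for any pair of bids. Shipments do not compete with one another. All numbers are rationals in binary.

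A *plan* gives each node a bid, a site of the type named in that bid, and a starting time. It may use any number of sites of each type. A node occupies one processor of its site, without interruption, and starts only after its inputs have arrived. The *cost* of the plan is the sum of its bid and shipping costs, and its *delay* is the time at which it finishes. With $m_s=n$ and one type per site, this is the setting of [PY01].

A set of plans is an *$\epsilon$-Pareto curve* if every plan is matched by one of its members within a factor $1+\epsilon$ in both objectives.

### 2.2 Scheduling Forests

From now on we reverse time, so that **a parent is executed before its children**. This changes neither cost nor delay. We also call nodes *jobs*, and write $p_j$ for the duration of job $j$. A *root path* is a downward path that starts at a root. Any subset of a forest is regarded as a forest under the ancestor relation.

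For each internal node, choose a child with the largest subtree and call the edge to it *heavy*. The other edges are *light*. The heavy edges divide a forest into one path per leaf, and a root path has at most $\log n$ light edges.

Logarithms are to base 2. We assume that $1/\epsilon$ is a sufficiently large power of two. The constants in $O(\cdot)$ are absolute, and those in $O_\epsilon(\cdot)$ depend only on $\epsilon$.

The following lemma is a form of the analysis of Hu [Hu] and Kaufman [Kau].

**Lemma 1** *Let $h(j)$ be the total duration of $j$ and its ancestors. A forest can be scheduled on $q$ processors, in polynomial time, with length at most*
$$\max_j\Big(h(j)+\frac1q\sum_{i:\,h(i)\ge h(j)}p_i\Big).$$

**Proof.** We build the schedule children first, and reverse it at the end. Whenever a processor is free, start a ready job with the largest $h$. From the last job to finish, trace back through children that finish exactly when their parent starts. We reach a job $j$, with starting time $S$, such that the length is at most $S+h(j)$. Either $S=0$, or $j$ is ready and waiting just before $S$.

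Call job $i$ *high* if $h(i)\ge h(j)$. Suppose that at some time before $S$ a processor is left idle or is given a job that is not high. Then no high job is left waiting at that time. Afterwards each finishing job frees one processor and makes at most one job ready, so no high job ever waits again. This contradicts the waiting of $j$. Hence all $q$ processors execute high jobs until time $S$. □

## 3 The Problem at One Site

Throughout this section we have a forest of at most $n$ jobs, $m$ processors, and a time $\sigma>0$. Put
$$\lambda=\epsilon^3,\qquad R=\epsilon^{-4},\qquad K=\lambda^{-(R+1)}.$$
The intervals $[2^i\sigma,2^{i+1}\sigma)$, $i\ge0$, are called *epochs*. Each epoch is divided into $K$ equal *cells*.

A *timetable* gives each job an interval $I_j=[x_j,y_j)\subseteq[\sigma,\infty)$ of length $p_j$. It must respect precedence, but may use any number of processors. For a cell $J$, let $k_J$ be the number of intervals containing $J$, and let $u_J$ be the total length inside $J$ of the other intervals. The timetable is *$\alpha$-balanced* if
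$$u_J\le\alpha\,(m-k_J)\,|J|\qquad\text{for every cell }J.$$
This implies $k_J\le m$. A schedule on $m$ processors that starts at time $\sigma$ or later is 1-balanced.

We prove an approximate converse, with some extra structure for later use. A schedule is *staged* if its time is divided into consecutive *stages* and each job is of one of two kinds.

- A *resident* owns a processor for a run of consecutive stages and is executed within them.
- A *transient* is executed within a single stage $i$, on a *pool* of $q_i$ processors set aside for that stage.

The remaining processors of a stage are *spare*. We also require the following.

- **(S1)** The last stage of a job is no later than the first stage of any of its children.
- **(S2)** Stage $i$ has at least $\lfloor\epsilon q_i\rfloor$ spare processors.
- **(S3)** At most $q_i$ residents of stage $i$ have a transient child in stage $i$.
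- **(S4)** Every resident has duration at least $\sigma/K$.

**Theorem 2** *A $(1+\epsilon)$-balanced timetable can be turned into a staged schedule on $m$ processors in which every job $j$ starts at time $\sigma$ or later and finishes by $(1+O(\epsilon))y_j$. Each epoch of the timetable gives rise to at most $K$ stages. The running time is polynomial in $K$ and the size of the timetable.*

**Proof.** For $\nu=1,\dots,R$, divide each epoch $E$ into *pieces of level $\nu$*, of length $\lambda^\nu|E|$. The pieces are nested, and each is a union of cells.

The two subintervals of length $\epsilon p_j$ at the ends of $I_j$ are its *margins*, and the open interval between them is its *core*. Job $j$ *holds* a piece $P$ if $P\subseteq I_j$ and $P$ meets the core. Let $F_P$ be $m$ minus the number of jobs holding $P$. For a cell $J\subseteq P$, exactly $k_J-m+F_P$ jobs contain $J$ without holding $P$. Balance therefore gives:

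> (∗) At most $F_P$ jobs contain $J$ without holding $P$. The jobs that do not hold $P$ have total length at most $(1+\epsilon)F_P|J|$ inside $J$.

Call $j$ *loose* in $P$ if $p_j>\epsilon|P|$, the piece $P$ meets the core of $j$, and $P\not\subseteq I_j$. Then $P$ contains a whole margin of $j$, so $p_j\le|P|/\epsilon$. Let $\mu_P$ be the number of jobs loose in $P$. The piece is *bad* if $\mu_P>\epsilon F_P$, or if it is the first or last piece of its level in its epoch. Otherwise it is *good*.

*Choosing a level.* We claim that every epoch $E$ has a level whose bad pieces have total length at most $5\epsilon|E|$.

Whenever $j$ is loose in a piece $P\subseteq E$, fix a margin of $j$ inside $P$. Let $j$ *select* the cells lying in the half of this margin farther from the core. That half has length more than $\epsilon^2|P|/2$, and cells have length at most $\epsilon^3|P|$. So the selected cells have total length at least $\epsilon^2|P|/4$.

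The ranges $(\epsilon|P|,|P|/\epsilon]$ of different levels are disjoint, so a job selects at only one level in $E$. Let $g_\nu(J)$ count the jobs that select $J$ at level $\nu$, and put $G(J)=\sum_\nu g_\nu(J)$.

We have $G(J)\le F_P$ for every piece $P\supseteq J$, of any level. By (∗), it suffices to see that a job $j$ selecting $J$ does not hold $P$. Let $P'\supseteq J$ be the piece in which $j$ is loose. If $P'\subseteq P$, then $I_j$ does not contain $P$. Otherwise $|P|\le\epsilon^3|P'|$, whereas $J$ is at distance more than $\epsilon^2|P'|/2$ from the core, so $P$ misses the core.

Consequently a piece of level $\nu$ with $\mu_P>\epsilon F_P$ satisfies
$$\frac{\epsilon^3}{4}F_P|P|<\sum_{J\subseteq P}g_\nu(J)|J|\le F_P\sum_{J\subseteq P}\frac{g_\nu(J)}{G(J)}|J|,$$
where cells with $G(J)=0$ are omitted. For some $\nu$, the sum of $g_\nu(J)|J|/G(J)$ over all cells of $E$ is at most $|E|/R$. At that level the pieces with $\mu_P>\epsilon F_P$ have total length at most $4\epsilon|E|$. Adding the first and last piece proves the claim. From now on we use only the pieces of this level in each epoch.

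*Items.* Call $j$ *short* if $p_j\le\epsilon|P|$ for the piece $P$ containing the midpoint of $I_j$. In that case all of $I_j$ is an *item* of $P$. Otherwise $j$ is *long*, and $I_j\cap P$ is an item of $P$ for each piece $P$ that meets the core of $j$. In both cases the items of $j$ have total length at least $(1-2\epsilon)p_j$.

We replace each piece $P$ by one or three stages in which its items are executed. Write $\ell=|P|$ and $F=F_P$. A long job holding $P$ owns a processor throughout these stages. It is neither an ancestor nor a descendant of any other job with an item in $P$. This leaves at least $F$ processors for the *remaining* items. If $F=0$ there are no remaining items, by (∗), and one stage of length $\ell$ suffices. Assume $F\ge1$.

*A good piece.* A long job with a remaining item in $P$ has $p_j>\epsilon\ell$, and so is loose in $P$. Indeed, either its midpoint lies in this epoch, or its interval contains the first or last piece of the epoch. Chop the items of these jobs into chains of fragments of length at most $\epsilon\ell$. Schedule the fragments and the short jobs of $P$ by Lemma 1, on a pool of
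$$q=F-\mu_P-\lfloor\epsilon F\rfloor\ge(1-2\epsilon)F$$
processors.

To bound the length, translate $P$ to $[0,\ell)$. All these fragments and jobs lie in $[-\epsilon\ell/2,\ \ell+\epsilon\ell/2]$, so their $h$-values are at most $(1+\epsilon)\ell$. Those with value at least $h$ start no earlier than $h-3\epsilon\ell/2$. By (∗), their total length inside $P$ is at most $(1+\epsilon)F(\ell-h+2\epsilon\ell)$.

A short job that sticks out of $P$ has at least half its length inside $P$, within $\epsilon\ell$ of an end. So the total length outside $P$ is at most $2(1+\epsilon)F\epsilon\ell$. Lemma 1 now shows that one stage of length
$$\frac{(1+\epsilon)(1+4\epsilon)}{1-2\epsilon}\,\ell$$
suffices. Without changing their times, move the fragments of each loose job to a processor that it owns for the whole stage.

*A bad piece.* A remaining item is *entering* if its job also has an item in the previous piece, and *leaving* if its job has one in the next piece. It cannot be both. An entering item has no predecessor among the items of $P$, and a leaving item has no successor.

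Such an item contains a margin of its job $j$. The midpoint of $I_j$ is at least $y_j/2$, so it lies no earlier than the epoch preceding the epoch $E$ of $P$. As $j$ is long,
$$\epsilon p_j>\epsilon^2\lambda^R|E|/2\ge|E|/K.$$
Thus entering items contain the first cell of $P$, and leaving items contain the last. By (∗) there are at most $F$ of each.

We use three stages. In the first, of length $\ell$, each entering item has its own processor. In the third, also of length $\ell$, each leaving item does. The second executes all other remaining items on a pool of $F-\lfloor\epsilon F\rfloor$ processors. Their total length is at most $2(1+\epsilon)F\ell$ and their $h$-values are at most $(1+\epsilon)\ell$. By Lemma 1, length $4\ell$ suffices.

*The schedule.* Lay the stages end to end from time $\sigma$, and multiply all times by $1/(1-2\epsilon)$. Execute each job without interruption from the start of its first item. It finishes by the end of its last item, and precedence is respected.

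The transients are the short jobs and the long jobs whose only item lies in the pool of a bad piece. All other jobs own processors in consecutive stages, and are residents. Properties (S1) and (S2) hold by construction. In (S3) only the loose jobs of a good piece count, and $\mu_P\le q$. Property (S4) holds because residents are long.

Finally, the last piece containing an item of $j$ ends by $(1+\lambda)y_j$. The epochs up to and including that of this piece have total length at most $2y_j$, so their bad pieces have total length at most $10\epsilon y_j$. Bad pieces grow by a constant factor and good ones by $1+O(\epsilon)$. This gives the bound on finishing times. □

The tolerance in Theorem 2 applies to $u_J$ only. The counts $k_J$ must be known exactly, and each can be as large as $n$. The next theorem lets us keep the early counts small. We use it only in the analysis.

A *ranking* gives each job an integer $\mathrm{rk}(j)\ge0$, nondecreasing from parent to child, such that for every $r$ the jobs of rank at most $r$ can be covered by $2^{r+1}$ root paths.

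**Theorem 3** *Suppose that a ranked forest has a schedule on $m$ processors within $[\sigma,B\sigma]$, where $B\ge2$, with finishing times $y_j$. Then for every $\Delta>0$ it has a schedule on $m$ processors such that:*

1. *every job $j$ starts at time $\sigma$ or later and finishes by $(1+O(\epsilon))y_j+\mathrm{rk}(j)\Delta$;*
2. *for every integer $r\ge0$, the jobs that start before time $(r+1)\Delta$ use at most $2^r\Gamma$ processors.*

*Here $\Gamma$ depends only on $\epsilon$, $B$ and $n$, and $\log\Gamma=O_\epsilon(\log B\cdot\log(B\log n))$.*

**Proof.** We would like to postpone each job by $\mathrm{rk}(j)\Delta$. But postponing a job also postpones its successors on its processor. So we first rearrange the schedule until the jobs of low rank depend on few processors.

Apply Theorem 2. All jobs now finish by $H=2B\sigma$. After adding empty stages there are exactly $D=K\lceil\log B\rceil$ stages. Put
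$$\theta=\frac{\epsilon\sigma}{2D^2},\qquad \Lambda=\lceil H/\theta\rceil+\lceil\log n\rceil+1 .$$
Then $\Lambda$ exceeds $D$, $1/\epsilon$ and $2BK$. By (S4), a root path contains at most $\Lambda$ residents.

*Step 1: moving small families.* A *source* of stage $i$ is a job that is not a transient of stage $i$ but has a child that is. Its *family* consists of the transients of stage $i$ reachable from it through such transients only.

For $i=1,\dots,D$ in turn, consider each source $v$ of stage $i$ whose last stage $i'$ is earlier than $i$ and whose family has total duration less than $\theta$.

- If $v$ is a resident, execute the family on the processor of $v$ at the end of stage $i'$. From then on regard $v$ and this family as one resident, with the rank of $v$.
- If $v$ is a transient and $q_{i'}\ge\Lambda q_i$, execute the family on one pool processor at the end of stage $i'$. Its members become transients of stage $i'$.

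The families moved from stage $i$ to the pool of stage $i'$ have total duration at most $Hq_i\le\theta q_{i'}$, and each is shorter than $\theta$. So it suffices to lengthen stage $i'$ by $2\theta$ for each $i$. In all, this delays each job by at most $\epsilon\sigma$. Properties (S1) and (S2) are preserved.

A remaining source of stage $i$ is *ordinary* if it is a transient of an earlier stage $i'$ with $q_{i'}<\Lambda q_i$, and *exceptional* otherwise. An exceptional source either has a family of duration at least $\theta$, or is a resident of stage $i$. By (S3), stage $i$ has at most $Hq_i/\theta+q_i\le2\Lambda q_i$ exceptional sources. Later moves do not change the sources of stage $i$.

*Step 2: choosing processors.* Let $Z_i=\Lambda^{8(D+1-i)}$, and let $\rho_i$ be the least integer $\rho\ge0$ with $q_i\le2^\rho Z_i$. An ordinary source of stage $i$ belongs to a stage $i'$ with $\rho_{i'}\le\rho_i$.

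The *base* of a resident is its rank. The base of a transient $j$ of stage $i$ is $\min(\mathrm{rk}(j),\rho_i)$. Given an assignment of jobs to processors, draw an arc from each job to its children and to the next job on its processor. The *class* of a job is the least base among the jobs reachable from it, itself included.

Keeping all times fixed, we reassign processors in the order $i=D,\dots,1$. By (S1), the class of a job is determined as soon as its last stage has been treated. We establish the following for each $i$.

- **(A$_i$)** For every $r$, the jobs of class at most $r$ use at most $\Lambda^42^rZ_i$ processors in stages $i,\dots,D$.
- **(B$_i$)** Each transient of stage $i$ either stays on the pool and has class $\rho_i$, or is moved to a spare processor. The jobs moved to one spare processor form a chain, and a root path meets at most $\Lambda$ of these chains. There are at most $\epsilon q_i$ chains.

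Assume these statements for all stages after $i$. We use the following claim twice: with $i^*=i+1$, and then with $i^*=i$ once (B$_i$) is established.

> **Claim.** Fix $r\ge0$. Let $X$ be the set of jobs of stage $i$ that either have rank at most $r$, or have a descendant (possibly themselves) with last stage at least $i^*$ and class at most $r$. If $\rho_i\le r$, omit the transients of stage $i$ from $X$. Then $X$ can be covered by at most $\Lambda^{-2}2^rZ_i$ root paths if $\rho_i>r$, and by at most $3\Lambda2^rZ_i$ root paths in any case.

The jobs of rank at most $r$ need $2^{r+1}$ paths. For any other $j\in X$, take a lowest descendant $j'$ of the stated kind, and let $i'$ be its last stage. The rank of $j'$ exceeds $r$, and so do the classes of its proper descendants. There are two cases.

Suppose that $j'$ is not a transient with $\rho_{i'}\le r$. Then its base exceeds $r$, so the next job on its processor has class at most $r$. That job is not a descendant of $j'$. By (B$_{i'}$), $j'$ is not on the pool and is the last job of its processor in stage $i'$. By (A$_{i'+1}$), there are at most $\Lambda^42^rZ_{i+1}$ such jobs $j'$ for each $i'$.

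Suppose instead that $j'$ is a transient with $\rho_{i'}\le r$. On the path from $j$ to $j'$, take the highest job that is a transient of a stage $i''$ with $\rho_{i''}\le r$. It is not $j$, by the definition of $X$, and $i''\ge i$. Its parent is a source of stage $i''$, and by our choice cannot be ordinary. So $j$ lies on the root path to one of the at most $2\Lambda2^rZ_{i''}$ exceptional sources of that stage.

Apart from the possibility $i''=i$, we have used at most
$$2^{r+1}+D(\Lambda^4+2\Lambda)2^rZ_{i+1}\le\Lambda^62^rZ_{i+1}=\Lambda^{-2}2^rZ_i$$
paths. The possibility $i''=i$ arises only if $\rho_i\le r$, and adds at most $2\Lambda2^rZ_i$ paths. This proves the claim.

We now treat stage $i$. Residents that continue into stage $i+1$ keep their processors. The other processors can be distributed freely among the residents ending in stage $i$, the pool, and the spares. If $\rho_i=0$, any distribution satisfies (B$_i$).

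Otherwise let $r=\rho_i-1$, so that $q_i>2^rZ_i$, and take $X$ with $i^*=i+1$. By (A$_{i+1}$), at most $\epsilon q_i$ processors have a job of class at most $r$ in a later stage. By (S2), we can make all of them spare, except those owned by continuing residents. By the claim, the transients in $X$ form a forest with at most $\epsilon q_i$ leaves. Divide this forest into its heavy paths, and move each path to a different spare processor.

Consider the jobs outside $X$ whose last stage is $i$, together with the jobs of class greater than $r$ whose last stage is later. This set is closed under arcs to children, by the definition of $X$. It is closed under processor arcs, by the choice of the spares. All its members have base greater than $r$. Hence the jobs left on the pool have class exactly $\rho_i$, which proves (B$_i$).

For (A$_i$), take any $r$ and use the claim with $i^*=i$. If $\rho_i\le r$, the transients of stage $i$ use at most $2q_i\le2^{r+1}Z_i$ processors. If $\rho_i>r$, no job on the pool has class at most $r$. Each root path in the cover of $X$ accounts for at most $\Lambda$ residents and $\Lambda$ spare processors. The total for stages $i,\dots,D$ is therefore at most
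$$(2+6\Lambda^2)2^rZ_i+\Lambda^42^rZ_{i+1}\le\Lambda^42^rZ_i .$$

*Step 3: postponing.* Postpone every job by $\Delta$ times its class. Classes do not decrease along arcs, so the schedule stays feasible. The class of a job is at most its rank, which gives the first assertion. A job starting before $(r+1)\Delta$ has class at most $r$, so (A$_1$) gives the second with $\Gamma=\Lambda^{8D+4}$. □

## 4 All Sites Together

**Theorem 4** *For every fixed $\epsilon>0$ there is a polynomial-time algorithm that computes an $\epsilon$-Pareto curve for the problem of Section 2.1. Moreover, for every plan of cost $c$ and delay $d$, the output contains a plan of cost at most $c$ and delay at most $(1+\epsilon)d$. If $m_s\le\log n$ for all types $s$, the running time is $f(\epsilon)N^{O(1)}$, where $N$ is the input size.*

Fix a target delay $T$, and let $L=\lfloor\log n\rfloor+1$. Choose the unit of time so that $T=nL/\epsilon^2$, and put
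$$\Delta=n/\epsilon=\epsilon T/L.$$
Round all durations and shipping delays up to integers. A plan for the rounded instance is valid for the original one.

Conversely, take an original plan of delay at most $T$. Keep the order of the jobs on each processor, and start each job as early as possible. A critical path contains at most $n$ durations and $n$ shipping delays. So we obtain a plan for the rounded instance with integer times and delay at most $T+2n\le(1+\epsilon)T$.

We use the epochs that begin at $n,2n,4n,\dots$ and cover $[n,2T)$. They contain $O_\epsilon(\log\log n)$ cells in all. Let $e_J$ be the right endpoint of cell $J$. Let $\Gamma$ be the number in Theorem 3 for $B=2T/n$, so that $\log\Gamma=O_\epsilon((\log\log n)^2)$.

The algorithm searches over relaxed plans, which we call *drafts*. A draft chooses a bid for each node and a set of *cut* edges, as permitted by the input. The components left by removing the cut edges are *clusters*, each meant for its own site. Every node $v$ also receives:

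- an integer starting time $t_v\in[0,2T]$;
- an integer *origin* $o_v\in[0,2T]$;
- a *threshold* $\sigma_v\in\{n,\Delta\}$;
- a flag saying whether it is *urgent*.

These data, with the bid of $v$ and the status of the edge to its parent, form the *label* of $v$. The *local interval* of $v$ is $[t_v-o_v,\ t_v-o_v+p_v)$. We require the following.

- **(D1)** The local interval of $v$ lies in $[0,\sigma_v)$ if $v$ is urgent, and in $[\sigma_v,2T)$ otherwise.
- **(D2)** If the edge from $u$ to its child $v$ is not cut, then $u$ and $v$ have the same origin and threshold, and $t_v\ge t_u+p_u$. In this case $v$ may be urgent only if $u$ is urgent and the edge is heavy in the query tree.
- **(D3)** If that edge is cut and has shipping delay $d$, then $o_v\ge t_u+p_u+d$.

The cost of a draft is defined as for a plan, and its *length* is $\max_v(t_v+p_v)$.

In each cluster, the local intervals of the non-urgent nodes form a timetable. Its cells are among ours, since $\Delta/n$ is a power of two. A draft is *$\alpha$-balanced* if each of these timetables is $\alpha$-balanced for the number of processors of the cluster's type. It is *thin* if each of them has $k_J\le\Gamma2^{e_J/\Delta}$ for all $J$.

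**Lemma 5** *If there is a plan of cost $c$ and delay at most $T$, then there is a thin 1-balanced draft of cost $c$ and length at most $(1+O(\epsilon))T$.*

**Proof.** Round the plan as above, and cut the edges that join different sites. In a cluster $C$, measure time from the start of its root, and let $y_v$ be the finishing times. The *spine* of $C$ is the maximal path of heavy edges inside $C$ that starts at its root. Let $z$ be the last node of the spine.

If $y_z\le\Delta$, make the spine urgent and take $\sigma=\Delta$. Otherwise make no node urgent and take $\sigma=n$, which is less than $\epsilon y_z$. Postpone the non-urgent nodes by $\sigma$. They are then scheduled within $[\sigma,2T]$.

Let $n_v$ be the size of the subtree of $v$ in the whole query tree, and let $n_C$ be this size for the root of $C$. Define
$$\mathrm{rk}(v)=\lfloor\log(n_C/n_v)\rfloor.$$
A node of rank at most $r$ has $n_v>n_C/2^{r+1}$. So fewer than $2^{r+1}$ such nodes can have pairwise disjoint subtrees, and we have a ranking.

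Apply Theorem 3 to the non-urgent nodes of $C$, and round the resulting starting times down. Since the durations, $\sigma$ and $\Delta$ are integers, this preserves feasibility and both assertions of the theorem. The resulting timetable is 1-balanced because it is a schedule, and it is thin by the second assertion. The new local finishing times satisfy
$$y'_v\le(1+O(\epsilon))y_v+(\mathrm{rk}(v)+2)\Delta\quad\text{for all }v\in C,$$
$$y'_z\le(1+O(\epsilon))y_z+\mathrm{rk}(z)\Delta .$$

Give the top cluster origin 0, and define the other origins by equality in (D3). Consider the root path to any node $w$. The finishing time of $w$ is the sum of the shipping delays on this path and of $y'_v$ over its last nodes $v$ in the clusters it visits. The same sum with $y_v$ in place of $y'_v$ is at most $(1+\epsilon)T$.

The ranks of these last nodes add up to at most $\log n$, because subtree sizes decrease along the path. The last node in a cluster differs from $z$ only if the path takes a light edge from a node of that cluster, or ends there. This happens in at most $L$ clusters. The length is therefore at most $(1+O(\epsilon))T+3L\Delta$, and $L\Delta=\epsilon T$. □

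**Lemma 6** *A $(1+\epsilon)$-balanced draft of length $T'$ can be turned into a plan of the same cost and delay at most $(1+O(\epsilon))T'$, in time polynomial in $K$ and $N$.*

**Proof.** Give each cluster its own site. The urgent nodes form a path from the root of the cluster. Execute them in their local intervals, which end by the threshold. Schedule the other nodes after the threshold, by Theorem 2.

There is a common factor $\gamma=1+O(\epsilon)$, with $\gamma\ge1$, such that each node $v$ finishes by local time $\gamma(t_v-o_v+p_v)$. Start the clock of its site at time $\gamma o_v$. Then $v$ finishes by $\gamma(t_v+p_v)$, and (D3) leaves enough time for every shipment. □

**Lemma 7** *Let $T'\le2T$, and suppose that some thin 1-balanced draft has length at most $T'$ and cost $c$. Within the time bounds of Theorem 4 we can find a $(1+\epsilon)$-balanced draft of length at most $T'$ and cost at most $c$.*

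**Proof.** Replace each node with more than two children by a path of copies, so that all degrees are at most three. The copies are joined by uncut edges and must carry equal labels. Only one of them contributes to the cost of bids and to the timetable.

Split this tree recursively into connected *regions*, each with at most four edges leading out of it. A region with at most three such edges is split at an edge that leaves at most $3/4$ of its nodes on each side. A region with four is split at an edge that separates them two and two, so that each part has three. Both splits exist because degrees are at most three. We obtain a binary hierarchy of height $h=O(\log n)$ whose leaves are single nodes. Put $\eta=\epsilon/(2h)$, so that $(1+\eta)^h\le1+\epsilon$.

A labeling of a region divides it into *components* joined by uncut edges. A *boundary node* is one with an edge leading out of the region, and a component is *open* if it contains a boundary node. The labeling is *admissible* if it satisfies the requirements of a draft inside the region, all its nodes finish by $T'$, and each component is thin and $(1+\epsilon)$-balanced. Its *signature* records:

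- the labels of the boundary nodes, and which of them share a component;
- the exact value of $k_J$, for each open component and each cell $J$;
- the value $\lfloor\log_{1+\eta}u_J\rfloor$, or the fact that $u_J=0$, for each open component and each cell $J$.

For a single node, store all admissible labels. For a larger region, combine the stored labelings of its two parts in all ways. Discard the inadmissible combinations, and keep a cheapest labeling for each signature. For the whole tree, return the cheapest stored labeling.

To prove correctness, fix the draft in the hypothesis. We claim that each region of height $i$ stores a labeling that compares as follows with the restriction of this draft to the region. It has no larger cost, the same boundary labels, and the same grouping of boundary nodes. Each of its open components has the same values $k_J$, and values $u_J$ larger by a factor of at most $(1+\eta)^i$.

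This is clear for single nodes. For a larger region, combine the labelings that the claim provides for its two parts. The edge between them carries the same labels as in the fixed draft, so it is valid and has the same cost. Components that were not open are unchanged. Every other component is an open component of a part, or the union of two. The statistics $k_J$ and $u_J$ are additive. Hence such a component has the same $k_J$ as the corresponding component of the fixed draft, and its $u_J$ is larger by a factor of at most $(1+\eta)^{i-1}$.

That corresponding component is part of a cluster of the fixed draft, so it is thin and 1-balanced. The combination is therefore admissible. The labeling stored for its signature costs no more, and loses at most another factor $1+\eta$ in each $u_J$. This proves the claim.

It remains to count signatures. There are polynomially many labels, and at most four boundary nodes and four open components. Each $u_J$ is a multiple of $1/K$ and at most $2nT$, so it has $O_\epsilon(\log^2n)$ rounded values. Over all cells this gives $2^{O_\epsilon((\log\log n)^2)}$ possibilities.

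For the exact counts we use thinness. The last epoch ends before $4T$, so $\sum_Je_J\le8KT$. The number of vectors $(k_J)$ for one component is thus at most
$$\prod_J\big(2\Gamma\,2^{e_J/\Delta}\big)\le2^{O_\epsilon((\log\log n)^3)}\cdot2^{8KL/\epsilon}=O_\epsilon(1)\cdot n^{O(K/\epsilon)} .$$
This is polynomial for fixed $\epsilon$.

If all $m_s\le\log n$, then $k_J\le\log n$, and there are only $2^{O_\epsilon((\log\log n)^2)}=O_\epsilon(n)$ such vectors. The exponent of the running time is then independent of $\epsilon$. □

**Proof of Theorem 4.** Every plan has delay at least the smallest duration $p_{\min}$. If its jobs are started as early as possible, its delay is at most the sum of all durations and shipping delays in the input. Let $T$ run through the values $p_{\min}(1+\epsilon)^i$ until it exceeds this sum. There are $O(N/\epsilon)$ such values.

For each $T$, rescale and round as above, and run Lemma 7 for every integer $T'\le2T$. Convert each draft found into a plan by Lemma 6, and output the undominated plans.

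Given a plan of cost $c$ and delay $d$, with its jobs started as early as possible, consider a target with $d\le T\le(1+\epsilon)d$. By Lemmas 5–7, the output contains a plan of cost at most $c$ and delay at most $(1+O(\epsilon))d$. Dividing $\epsilon$ by a suitable constant completes the proof. □

**Corollary 8** *The minimum makespan of an in-tree or out-tree, with arbitrary positive durations and arbitrary communication delays on unboundedly many identical processors and without recomputation, can be approximated within $1+\epsilon$ in time $f(\epsilon)N^{O(1)}$. This remains true if each message also occupies its sender and its receiver for given positive times.*

**Proof.** For the first statement, take one type with one processor and let all costs be zero.

For the second, subdivide each edge by a sending node and a receiving node, each forced to share a site with the adjacent original node. Give each new node two bids: a real one, with the given duration, and a null one, with duration $\epsilon p_{\min}/(2n)$. Allow the middle edge to be uncut only between two null bids, and cut only between two real bids. The null bids add at most $\epsilon p_{\min}$ to the length of any schedule. Now apply Theorem 4 and rescale $\epsilon$. □

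## 5 Conclusion

The cost-delay trade-off of a query tree can be approximated arbitrarily well even when operations compete for the processors of their sites, as long as more sites can be hired. Our algorithm establishes tractability and is not meant to be practical. In the general case our bound on its exponent is $2^{O(\epsilon^{-4}\log(1/\epsilon))}$, and we do not know whether the exponent can be made independent of $\epsilon$ for sites with many processors. Our model also leaves out pipelining between sites and operations that occupy several processors at once. We do not know whether an approximation scheme survives either addition.
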